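\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[Spatial series regression by Poissonization]{A short proof of the optimal uniform rate\\ for spatial series ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Kurisu and Matsuda that spline and wavelet ridge estimators of a spatial trend attain the uniform rate $(\log n/A_n)^{r/(2r+d)}$, where $n$ random sites are sampled in a region of volume $A_n$. We make the sample size Poisson, so that the sites in disjoint cells become independent. This multiplies probabilities by at most $3\sqrt n$, which does not affect the rate. The proof needs no truncation, small blocks, matrix concentration or imported bound on the projection norm, and it works under weaker hypotheses. The same device yields the uniform rate for general normalized sieves and a corrected form of the multivariate central limit theorem.
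\end{abstract}

\maketitle

\section{Introduction}

Environmental and demographic measurements are often taken at scattered locations, and their errors are correlated in space. A basic task is to recover the underlying trend with an error that is small over the whole region; see \cite{Cr93} for background.

\cite{KM}, henceforth KM, study this problem for series estimators with a ridge penalty under the stochastic sampling design of \cite{La03}. Their Theorem 2.1 gives the uniform rate $(\log n/A_n)^{r/(2r+d)}$ for spline and wavelet estimators of an $r$-smooth trend. When $A_n\sim n$, this is the optimal rate of \cite{St82}. Our aim is to prove that theorem, at full strength, by a short elementary argument.

Optimal uniform rates for series estimators were obtained by \cite{BCCK15} for independent data and by \cite{ChCh15} for time series. For random sites, the proof in KM is the only one we know. Like \cite{Ku22} and \cite{KKS24}, it builds on the independent blocks of \cite{Yu94}. It truncates and recenters the field, separates large, small and boundary blocks, and invokes an almost sure bound on the block counts. It also uses two discretizations of the domain, a matrix Bernstein inequality, a perturbation lemma for inverses, and the projection bounds of \cite{Hu03} and \cite{ChCh15}. Among recent papers on uniform rates, \cite{DH26} consider fixed sites and sub-Gaussian fields, and \cite{Pe26} considers independent observations.

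Our contributions are the following. First, we prove a maximal inequality for weighted sums of the errors (Proposition \ref{prp:max}). Sums over distant cells are dependent for two reasons: the field is dependent, and the cell counts add up to $n$. Mixing removes the first at an additive cost, which we pay once for all the weights. Poissonization removes the second at a multiplicative cost $3\sqrt n$. It then remains to apply Markov's inequality to a product $\prod(1+X+X^2)$, whose mean involves only the variances of the untruncated sums.

Second, we deduce the optimal rate (Theorem \ref{thm:rate}) by applying this inequality to the $J$ basis functions themselves. One bound on the inverse Gram matrix then handles noise, bias and penalty together. The whole proof is in Sections \ref{A:prelim}--\ref{A:rate}.

Third, we treat general sieves with the same tools. We recover Proposition 2.1 of KM when the density is bounded and the basis is normalized (Corollary \ref{cor:general}), and we prove a multivariate central limit theorem (CLT) with the exact covariance (Theorem \ref{thm:clt}). Theorem 2.2 of KM follows under further conditions, which we list. Some addition is unavoidable, since that theorem is false for general sieves as stated. The proof of Theorem \ref{thm:rate} uses neither of these two results.

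The individual tools are classical. Poissonization goes back at least to \cite{Ka49}, and Poisson sampling of random fields was studied by \cite{Kar86}. The comparison with a factor of order $\sqrt n$ is standard in occupancy problems \citep[Section 5.4]{MU05}. Bounding a sum on the event that all summands are small is an idea of \cite{FN71}. Our Gram matrix estimate is that of \cite{Ne97}. Decay of inverses of band matrices is the subject of \cite{DMS84}, and the Neumann series argument that we use appears in \cite{CFF20}. What we add is their combination for the stochastic spatial design.

Section \ref{S:main} states the results, Section \ref{S:ex} gives examples concerning the CLT, and Section \ref{S:conc} concludes. Proofs are in Appendix \ref{A:proofs}, and the textbook facts they use are in Appendix \ref{A:aux}.

\subsection{Notation}
For vectors, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. For matrices they are the induced operator norms, and $\|\cdot\|_F$ is the Frobenius norm. For functions, $\|\cdot\|_\infty$ is the supremum norm and $\|w\|_g^2=\int w^2g$. We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $a_n\sim b_n$ if also $b_n\lesssim a_n$. Limits are taken as $n\to\infty$, with $J=J_n$.

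\section{Series trend estimators}\label{S:main}

We describe the setting in Sections \ref{S:model}--\ref{S:dep}. The uniform rates are in Sections \ref{S:unif} and \ref{S:opt}, and the CLT is in Section \ref{S:clt}.

\subsection{Spatial trend regression model}\label{S:model}
Let $R_0=[-1/2,1/2]^d$ and $R_n=\prod_{j=1}^d[-A_{n,j}/2,A_{n,j}/2]$, where each $A_{n,j}\to\infty$. Put $A_n=\prod_jA_{n,j}$, and for $x\in\mathbb R^d$ write $x/A_n=(x_j/A_{n,j})_{j\le d}$. At sites $S_i\in R_n$, with $Z_i=S_i/A_n$, we observe
\[
Y_i=m_0(Z_i)+v_i,\qquad v_i=\eta(Z_i)e(S_i)+\sigma_\varepsilon(Z_i)\varepsilon_i,\qquad i=1,\dots,n.
\]
The trend $m_0$ is bounded, and $\eta,\sigma_\varepsilon$ are continuous on $R_0$.

\subsection{Sampling design}
\begin{assumption}\label{a:sample}
We have $A_n/n\to\kappa\in[0,\infty)$. The $Z_i$ are i.i.d.\ with a bounded density $g$ on $R_0$. The sites, the field $e$ and the sequence $\{\varepsilon_i\}$ are mutually independent.
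\end{assumption}
This is Assumption 2.1 of KM together with boundedness of $g$, which their Theorem 2.1 also assumes.

\subsection{Dependence structure}\label{S:dep}
\begin{assumption}\label{a:mom}
The field $e$ is measurable and strictly stationary, and the $\varepsilon_i$ are i.i.d. Both $e(0)$ and $\varepsilon_1$ have mean zero, variance one and a finite $q$th moment for an integer $q>2$. The covariance $\sigma_e(x)=\E[e(0)e(x)]$ is integrable over $\mathbb R^d$.
\end{assumption}

For two $\sigma$-fields, the $\alpha$-coefficient is $\sup|\Prob(F\cap F')-\Prob(F)\Prob(F')|$, taken over an event from each. The $\beta$-coefficient is $\sup\frac12\sum_{j,k}|\Prob(F_j\cap F'_k)-\Prob(F_j)\Prob(F'_k)|$, taken over a finite partition from each. Let $\alpha(a;b)$ and $\beta(a;b)$ be their suprema over the $\sigma$-fields generated by $e$ on two sets at $\ell^1$-distance at least $a$, each a finite disjoint union of cubes of total volume at most $b$.

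As in KM, we apply these coefficients to unions of rectangles. This is harmless: an open rectangle is an increasing limit of finite disjoint unions of cubes, both coefficients pass to such limits, and almost surely no site lies on a face.

Fix lengths $A_{n1,j},A_{n2,j}$ with $A_{n2,j}\to\infty$ and $A_{n1,j}/A_{n2,j}\to\infty$, and put
\[
A_n^{(1)}=\prod_jA_{n1,j},\qquad B_n=A_n/A_n^{(1)},\qquad \overline A_{n1}=\max_jA_{n1,j},\qquad \underline A_{n2}=\min_jA_{n2,j}.
\]
Note that $B_n\lesssim A_n\lesssim n$.

\subsection{Uniform convergence rates}\label{S:unif}
Let $\psi=(\psi_1,\dots,\psi_J)'$ be a basis of a space $\Psi_J$ of bounded functions on $R_0$, with $Q_\psi=\E[\psi(Z_1)\psi(Z_1)']$ nonsingular. For a penalty $\varsigma=\varsigma_{J,n}>0$, the series ridge estimator is
\[
\hat m=\psi'\hat\gamma,\qquad \hat\gamma=\Big(\frac1n\sum_{i=1}^n\psi(Z_i)\psi(Z_i)'+\varsigma I_J\Big)^{-1}\frac1n\sum_{i=1}^n\psi(Z_i)Y_i .
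\]
Let $P_{J,n}$ be the least squares projection onto $\Psi_J$ at the points $Z_1,\dots,Z_n$, and let $\tilde m=P_{J,n}m_0$. Define
\[
\tilde\psi=Q_\psi^{-1/2}\psi,\qquad \zeta_J=\sup_z\|\psi(z)\|,\qquad \lambda_J=\lambda_{\min}(Q_\psi)^{-1/2},\qquad \xi_J=\zeta_J\lambda_J .
\]
Then $\|\tilde\psi(z)\|\le\xi_J$, and so $J=\E\|\tilde\psi(Z_1)\|^2\le\xi_J^2$.

\begin{assumption}\label{a:beta}
{\rm(i)} $B_n\beta(\underline A_{n2};A_n)\to0$. {\rm(ii)} $\xi_J\sqrt{A_n\log n}\,B_n^{1/q-1}\to0$.
\end{assumption}
Condition (i) is Assumption 2.2(ii) of KM without its extra power of $n$. Condition (ii) follows from their Assumption 2.4(iii), which reads $\xi_J(\overline A_{n1})^dn^{1/q}(\log n)^{\iota+1/2}\lesssim A_n^{1/2}$ with $\iota>0$. Indeed, the quantity in (ii) equals $\xi_JA_n^{(1)}B_n^{1/q}\sqrt{\log n/A_n}$, which is then $O((\log n)^{-\iota})$.

For a scalar or vector function $w$ on $R_0$, put $T_n(w)=n^{-1}\sum_{i=1}^nw(Z_i)v_i$.

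\begin{proposition}\label{prp:max}
Let Assumptions \ref{a:sample}--\ref{a:beta} hold. Let $\mathcal W_n$ be a set of $O(n^c)$ nonrandom functions, for a fixed $c$, such that $\|w\|_g\lesssim1$ and $\|w\|_\infty\lesssim\xi_J$ uniformly over $\mathcal W_n$. Then
\[
\max_{w\in\mathcal W_n}|T_n(w)|=O_p\big(\sqrt{\log n/A_n}\big).
\]
\end{proposition}

\begin{corollary}\label{cor:general}
Let Assumptions \ref{a:sample}--\ref{a:beta} hold. Suppose that $\lambda_J\lesssim1$, $\xi_J^3=o(\sqrt n)$ and $\sup_z\|\nabla\psi(z)\|\lesssim J^\omega$ for some $\omega\ge0$. Then
\[
\|\hat m-\tilde m\|_\infty=O_p\big(\zeta_J\lambda_J\sqrt{\log n/A_n}+\varsigma\zeta_J^2\big).
\]
\end{corollary}
When $g$ is bounded and $\lambda_J\lesssim1$, this contains Proposition 2.1 of KM, whose hypothesis $\zeta_J^3\lambda_J^{-1}\sqrt{\log n/n}\to0$ then gives $\xi_J^3=o(\sqrt n)$.

\subsection{Optimal uniform rates for spline and wavelet estimators}\label{S:opt}
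\begin{assumption}\label{a:sieve}
The density $g$ is bounded away from zero, and $m_0$ lies in the H\"older space $\Lambda^r(R_0)$. The sieve $\Psi_J$ is a tensor-product B-spline or wavelet space of degree or regularity $\varrho>\max\{r,1\}$.
\end{assumption}
This is Assumption 2.5 of KM. We keep the conventions that they take from \citet[Section 6]{ChCh15}: knots are quasi-uniform, each factor has dimension of order $J^{1/d}$, and the basis is scaled so that $\lambda_J\sim1$.

We use only three standard properties of these spaces; see \cite{Sc07} for splines and \cite{CDV93} for wavelets. Let $\phi=(\phi_j)$ be the basis of tensor products of $L^2$-normalized B-splines, or of scaling functions at the finest level. It is indexed by $J$ points of $\mathbb Z^d$ and need not equal $\psi$.
\begin{itemize}
\item[(S1)] $\|\phi_j\|_\infty\lesssim\sqrt J$, the support of $\phi_j$ has volume $O(1/J)$, and $\phi_j\phi_k\equiv0$ whenever $\|j-k\|_\infty>\nu$, for a fixed integer $\nu$.
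\item[(S2)] $\|\phi'\theta\|_{L^2}\sim\|\theta\|$ uniformly in $\theta\in\mathbb R^J$.
\item[(S3)] $\|m_0-\phi'\theta_0\|_\infty\lesssim J^{-r/d}$ for some $\theta_0\in\mathbb R^J$.
\end{itemize}

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{a:sample}--\ref{a:sieve} hold. If $J^2/n\to0$, then
\begin{equation}\label{e:rate}
\|\hat m-m_0\|_\infty=O_p\Big(\sqrt{J\log n/A_n}+J^{-r/d}+\varsigma\sqrt J\Big).
\end{equation}
In particular, if $r\ge d/2$, $\varsigma\lesssim\sqrt{\log n/A_n}$ and $J\sim(A_n/\log n)^{d/(2r+d)}$, then
\[
\|\hat m-m_0\|_\infty=O_p\Big((\log n/A_n)^{r/(2r+d)}\Big).
\]
\end{theorem}
Theorem 2.1 of KM is a special case. It assumes $r\ge d$ and $\varsigma\lesssim\sqrt{\log n/(JA_n)}$, and its other hypotheses imply ours, as checked above. Their Assumptions 2.4(i), (ii) and their condition $J^3\log n/n\to0$ are not used.

\subsection{Asymptotic normality}\label{S:clt}
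Here we replace Assumption \ref{a:beta} by an $\alpha$-mixing condition.
\begin{assumption}\label{a:alpha}
We have $q>4$ and $\alpha(a;b)\le\alpha_1(a)\alpha_2(b)$ with $\alpha_1$ nonincreasing. Moreover,
\begin{itemize}
\item[(i)] $B_n\alpha(\underline A_{n2};A_n)\to0$,
\item[(ii)] $\xi_J^4B_n^{-1}\big(1+\sum_{1\le k\le\overline A_{n1}}k^{2d-1}\alpha_1(k)^{1-4/q}\big)\to0$,
\item[(iii)] $\xi_J^2\sum_{j}(A_{n2,j}/A_{n1,j}+A_{n1,j}/A_{n,j})\to0$.
\end{itemize}
\end{assumption}
Each condition follows from the corresponding part of Assumption 2.6 of KM. Their part (iv) is not needed.

For a function $w$, let $f_w=w\eta g$, extended by zero outside $R_0$, and define
\begin{equation}\label{e:V}
V_n(w)=\frac{A_n}n\int w^2(\eta^2+\sigma_\varepsilon^2)g+\int\sigma_e(x)\int f_w(z+x/A_n)f_w(z)\,dz\,dx .
\end{equation}
Fix $z_1,\dots,z_L\in R_0$ with $\psi(z_\ell)\ne0$, and put
\[
w_\ell=\frac{\tilde\psi(z_\ell)'\tilde\psi}{\|\tilde\psi(z_\ell)\|},\qquad
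D_n=\Big(\frac{\sqrt{A_n}\,\{\hat m(z_\ell)-m_0(z_\ell)\}}{\|\tilde\psi(z_\ell)\|}\Big)_{\ell\le L}.
\]
Let $\Sigma_n$ be the symmetric matrix with $a'\Sigma_na=V_n(\sum_\ell a_\ell w_\ell)$ for all $a\in\mathbb R^L$.

\begin{theorem}\label{thm:clt}
Let Assumptions \ref{a:sample}, \ref{a:mom} and \ref{a:alpha} hold. Suppose that $\lambda_J\lesssim1$, $\xi_J^3=o(\sqrt n)$, $\|P_{J,n}\|_\infty=O_p(1)$ in the operator norm for the supremum norm, and
\begin{equation}\label{e:under}
\sqrt{A_n}\Big(\inf_{m\in\Psi_J}\|m_0-m\|_\infty+\varsigma\zeta_J^2\Big)=o\Big(\min_\ell\|\tilde\psi(z_\ell)\|\Big).
\end{equation}
If $\liminf\lambda_{\min}(\Sigma_n)>0$, then $M_nD_n\stackrel d\to N(0,I_L)$ for all nonrandom $L\times L$ matrices $M_n$ with $M_n\Sigma_nM_n'\to I_L$.
\end{theorem}

Let $\Sigma_n^0$ be defined like $\Sigma_n$, with $A_n/n$ replaced by $\kappa$ and the shift $x/A_n$ deleted in \eqref{e:V}. The statistic in Theorem 2.2 of KM is $M_nD_n$ for a matrix with $M_n\Sigma_n^0M_n'=I_L$. By dominated convergence, $\Sigma_n-\Sigma_n^0\to0$ whenever
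\begin{equation}\label{e:shift}
\|f_{w_\ell}(\cdot+x/A_n)-f_{w_\ell}\|_{L^2}\to0\quad\text{for all $x\in\mathbb R^d$ and $\ell\le L$.}
\end{equation}
Thus their conclusion holds under their hypotheses together with four conditions: $g$ is bounded, $\lambda_J\lesssim1$, the covariance is uniformly nondegenerate, and \eqref{e:shift} holds.

\section{Examples}\label{S:ex}

\subsection{Splines and wavelets}
Condition \eqref{e:shift} holds under Assumptions \ref{a:sieve} and \ref{a:alpha} if $g$ is continuous on $R_0$. These bases satisfy $\|\nabla\phi_j\|_\infty\lesssim J^{1/2+1/d}$, so (S1) and (S2) give $\|\nabla w_\ell\|_{L^2(R_0)}\lesssim J^{1/d}$ and $\|w_\ell\|_\infty\lesssim\sqrt J$. Extending $w_\ell$ by zero, we get
\[
\|w_\ell(\cdot+h)-w_\ell\|_{L^2}^2\lesssim J^{2/d}\|h\|^2+J\|h\|,
\]
where the last term comes from the boundary. For $h=x/A_n$ this tends to zero by Assumption \ref{a:alpha}(iii). Uniform continuity of $\eta g$ on $R_0$ then gives \eqref{e:shift}.

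\subsection{An oscillating sieve}
Take $d=1$, $J$ odd, $A_n=n=J^{100}$, $g=\eta=\sigma_\varepsilon=1$, $m_0=0$ and $\varsigma=n^{-2}$. Let the $\varepsilon_i$ be Gaussian, and let $e(x)=W(x+1)-W(x)$ for a two-sided Brownian motion $W$. This field is $1$-dependent, with $\sigma_e(x)=(1-|x|)_+$. Choose a smooth $\chi$ supported in $(-1/2,1/2)$ with $\chi(0)>0$ and $\int\chi^2=2$, and set
\[
\psi_j(z)=\sqrt J\,\chi(Jz-j)\cos(2\pi nz),\qquad |j|\le(J-1)/2 .
\]
The supports are disjoint, $\lambda_J\to1$, $\zeta_J\sim\sqrt J$ and $\|\nabla\psi\|\lesssim J^{101}$. Properties (S1) and (S2) hold, so \eqref{e:inv} and \eqref{e:abs} below give $\|P_{J,n}\|_\infty=O_p(1)$. With $q=5$, $A_{n1,1}=n^{1/2}$, $A_{n2,1}=n^{1/4}$, $L=1$ and $z_1=0$, all hypotheses of Theorem 2.2 of KM hold.

Here $\Sigma_n^0=3$. However, $\int w_1(z+x/n)w_1(z)\,dz\to\cos2\pi x$, so
\[
\Sigma_n\to2+\int(1-|x|)_+\cos(2\pi x)\,dx=2 .
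\]
By Theorem \ref{thm:clt}, their statistic converges to $N(0,2/3)$ and not to $N(0,1)$. Hence \eqref{e:shift} cannot simply be dropped.

Some normalization such as $\lambda_J\lesssim1$ is also needed. Multiplying a basis by constants that tend to zero fast enough preserves the hypotheses of their Theorem 2.2, while it makes $\hat m$ as small as we please.

\section{Conclusion}\label{S:conc}
A Poisson sample size removes the dependence created by the stochastic design. After that, the optimal uniform rate follows from one variance bound and an elementary product inequality. We have treated the trend model only. The variance estimators and the covariate model of KM are outside the scope of this paper.

\appendix

\section{Proofs for Section \ref{S:main}}\label{A:proofs}

\subsection{Two elementary lemmas}\label{A:prelim}
Extend $(Z_i,\varepsilon_i)$ to an infinite i.i.d.\ sequence. Let $N$ be Poisson with mean $n$ and independent of everything else, and put $T_n^\circ(w)=n^{-1}\sum_{i=1}^Nw(Z_i)v_i$. For $\Gamma\subset R_n$, let $w_\Gamma$ equal $w$ on $\{x/A_n:x\in\Gamma\}$ and zero elsewhere. Assumptions \ref{a:sample} and \ref{a:mom} are in force throughout.

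\begin{lemma}\label{l:var}
Uniformly in $k$ and in bounded $w$,
\[
\E\Big(\sum_{i=1}^kw(Z_i)v_i\Big)^2\lesssim\Big(k+\frac{k^2}{A_n}\Big)\|w\|_g^2,\qquad A_n\E[T_n^\circ(w)^2]=V_n(w)\lesssim\|w\|_g^2 .
\]
\end{lemma}
\begin{proof}
Expanding the square and changing variables, the first expectation equals
\[
k\int w^2(\eta^2+\sigma_\varepsilon^2)g+\frac{k(k-1)}{A_n}\int\sigma_e(x)\int f_w(z+x/A_n)f_w(z)\,dz\,dx .
\]
The inner integral is at most $\|f_w\|_{L^2}^2\lesssim\|w\|_g^2$ in absolute value. For the second claim, use $\E N=n$ and $\E[N(N-1)]=n^2$.
\end{proof}

\begin{lemma}\label{l:normal}
Let $\phi$ be any basis of $\Psi_J$ such that the eigenvalues of $Q=\E[\phi(Z_1)\phi(Z_1)']$ stay in a compact subset of $(0,\infty)$ and $\delta_n:=\sup_z\|\phi(z)\|\sqrt{J/n}\to0$. Put $G=n^{-1}\sum_i\phi(Z_i)\phi(Z_i)'$ and write $\hat m=\phi'\hat\theta$. Then $\|G-Q\|=O_p(\delta_n)$ and
\begin{equation}\label{e:normal}
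G\hat\theta=\frac1n\sum_{i=1}^n\phi(Z_i)m_0(Z_i)+T_n(\phi)-\rho,\qquad\|\rho\|=O_p(\varsigma\lambda_J^2).
\end{equation}
\end{lemma}
\begin{proof}
First, $\E\|G-Q\|_F^2\le n^{-1}\E\|\phi(Z_1)\|^4\le n^{-1}\sup_z\|\phi(z)\|^2\operatorname{tr}Q\lesssim\delta_n^2$. Next, for every $h=\psi'\gamma$, the definition of $\hat\gamma$ gives
\[
\frac1n\sum_ih(Z_i)\{Y_i-\hat m(Z_i)\}=\varsigma\gamma'\hat\gamma,\qquad |\gamma'\hat\gamma|\le\lambda_J^2\|h\|_g\|\hat m\|_g .
\]
For $h=\hat m$ the sum is nonnegative, so $\hat\theta'G\hat\theta\le n^{-1}\sum_iY_i^2=O_p(1)$ by the Cauchy--Schwarz inequality. Since $\|G-Q\|=o_p(1)$, it follows that $\|\hat m\|_g=O_p(1)$. Taking $h=u'\phi$ with $\|u\|=1$ now bounds $\rho=n^{-1}\sum_i\phi(Z_i)\{Y_i-\hat m(Z_i)\}$.
\end{proof}

\subsection{Proof of Proposition \ref{prp:max}}\label{A:max}
We may assume that $\mathcal W_n=-\mathcal W_n$. Assumption \ref{a:beta}(ii) forces $B_n\to\infty$. Starting from $R_n$, repeatedly halve all cells in the direction of a longest side, until their volume is at most $A_n^{(1)}$. This gives a grid of between $B_n$ and $2B_n$ congruent cells. For large $n$, each side that was halved had length at least $(A_n^{(1)})^{1/d}\ge2\underline A_{n2}$. Color the cells by the parities of their $d$ grid coordinates. Distinct cells of one color are then at distance at least $\underline A_{n2}$.

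Put $t=\sqrt{A_n\log n}$ and $X_\Gamma(w)=tT_n(w_\Gamma)$. There are at most $2^d$ colors, so it suffices to show, for each color class $\mathcal C$ and some constant $K$, that
\begin{equation}\label{e:goal}
\Prob\Big(\max_w\sum_{\Gamma\in\mathcal C}X_\Gamma(w)>K\log n\Big)\to0 .
\end{equation}

(Step 1) \emph{All cell sums are small.} The number $N_\Gamma$ of sites in $\Gamma$ is binomial with mean $O(n/B_n)$, so $\E N_\Gamma^q\lesssim1+(\E N_\Gamma)^q\lesssim(n/B_n)^q$. By Minkowski's inequality given the sites,
\[
\E\max_{\Gamma,w}|X_\Gamma(w)|^q\lesssim\Big(\frac{t\xi_J}n\Big)^q\sum_\Gamma\E\Big(\sum_{i\le n:\,S_i\in\Gamma}|v_i|\Big)^q\lesssim\Big(\frac{t\xi_J}n\Big)^q\sum_\Gamma\E N_\Gamma^q\lesssim(t\xi_J)^qB_n^{1-q}.
\]
This tends to zero by Assumption \ref{a:beta}(ii). Hence \eqref{e:goal} follows if $\Prob(\mathcal E)\to0$, where
\[
\mathcal E=\Big\{\max_{\Gamma\in\mathcal C,\,w}|X_\Gamma(w)|\le1,\ \ \max_w\sum_{\Gamma\in\mathcal C}X_\Gamma(w)>K\log n\Big\}.
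\]

(Step 2) \emph{The cell sums may be taken independent.} Let $\Prob^*$ refer to the model in which each cell uses its own independent copy of $e$. Condition on the sites and the $\varepsilon_i$, and list the vectors $(e(S_i))_{S_i\in\Gamma}$, $\Gamma\in\mathcal C$, in any order. Each has $\beta$-coefficient at most $\beta(\underline A_{n2};A_n)$ with its predecessors taken together. By Lemma \ref{l:aux}(a) and the triangle inequality,
\[
\Prob(\mathcal E)\le\Prob^*(\mathcal E)+2B_n\beta(\underline A_{n2};A_n)=\Prob^*(\mathcal E)+o(1).
\]
Let $\Prob^\circ$ refer to the model in which, in addition, $T_n$ is replaced by $T_n^\circ$. By Stirling's formula, $N=n$ with probability at least $1/(3\sqrt n)$. Therefore
\[
\Prob^*(\mathcal E)=\Prob^\circ(\mathcal E\mid N=n)\le3\sqrt n\,\Prob^\circ(\mathcal E).
\]

(Step 3) \emph{A product bound.} Fix $w$. Under $\Prob^\circ$, the $X_\Gamma(w)$ are centered, and they are independent by Lemma \ref{l:aux}(b). Each has the law of $tT_n^\circ(w_\Gamma)$ computed with the original field. Since $\sum_\Gamma\|w_\Gamma\|_g^2\le\|w\|_g^2$, Lemma \ref{l:var} gives $\sum_\Gamma\E^\circ X_\Gamma(w)^2\le K_0\log n$ for a constant $K_0$ not depending on $w$. The variable
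\[
\Pi(w)=\prod_{\Gamma\in\mathcal C}\{1+X_\Gamma(w)+X_\Gamma(w)^2\}
\]
is always positive, and its mean is $\prod_\Gamma\{1+\E^\circ X_\Gamma(w)^2\}\le n^{K_0}$. Because $\exp(x)\le1+x+x^2$ for $|x|\le1$, on $\mathcal E$ we have $\Pi(w)>n^K$ for some $w$. Markov's inequality yields $\Prob^\circ(\mathcal E)\lesssim n^{c+K_0-K}$. With $K=c+K_0+1$, Step 2 gives $\Prob(\mathcal E)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}\label{A:rate}
Use the local basis $\phi$. By (S1), at most $(2\nu+1)^d$ of the $\phi_j$ are nonzero at any point, so $\sum_j|\phi_j(z)|\lesssim\sqrt J$. By (S2) and the bounds on $g$, Lemma \ref{l:normal} applies with $\delta_n\lesssim J/\sqrt n$. Thus, with probability tending to one, the spectrum of $G$ lies in a fixed interval $[a_0,a_1]\subset(0,\infty)$.

On this event $H=I_J-G/a_1$ satisfies $\|H\|\le1-a_0/a_1$, and $H_{jk}=0$ for $\|j-k\|_\infty>\nu$. A row of $H^l$ therefore has at most $(2l\nu+1)^d$ nonzero entries and Euclidean norm at most $(1-a_0/a_1)^l$. From $G^{-1}=a_1^{-1}\sum_{l\ge0}H^l$ we obtain
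\begin{equation}\label{e:inv}
\|G^{-1}\|_\infty\le a_1^{-1}\sum_{l\ge0}(2l\nu+1)^{d/2}(1-a_0/a_1)^l\lesssim1 .
\end{equation}

The averages $n^{-1}\sum_i|\phi_j(Z_i)|$ have means $O(J^{-1/2})$ by (S1), and their variances sum to $O(J/n)=o(1/J)$. By Chebyshev's inequality,
\begin{equation}\label{e:abs}
\max_j\frac1n\sum_i|\phi_j(Z_i)|=O_p(J^{-1/2}).
\end{equation}

Put $\Delta=m_0-\phi'\theta_0$, with $\theta_0$ from (S3). Then \eqref{e:normal} becomes
\[
G(\hat\theta-\theta_0)=T_n(\phi)+\frac1n\sum_i\phi(Z_i)\Delta(Z_i)-\rho .
\]
Proposition \ref{prp:max} applies to $\mathcal W_n=\{\phi_j\}$, because $\sqrt J\le\xi_J$. Together with \eqref{e:inv}, \eqref{e:abs} and $\lambda_J\lesssim1$, it gives
\[
\|\hat\theta-\theta_0\|_\infty=O_p\big(\sqrt{\log n/A_n}+J^{-1/2-r/d}+\varsigma\big).
\]
Since $\|\hat m-m_0\|_\infty\lesssim\sqrt J\|\hat\theta-\theta_0\|_\infty+\|\Delta\|_\infty$, this proves \eqref{e:rate}. For the stated choice of $J$, the condition $r\ge d/2$ gives $J^2\lesssim A_n/\log n=o(n)$, and each term in \eqref{e:rate} is $O((\log n/A_n)^{r/(2r+d)})$. \qed

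\subsection{Proof of Corollary \ref{cor:general}}
Apply Lemma \ref{l:normal} with $\phi=\tilde\psi$, so that $Q=I_J$ and $\delta_n\le\xi_J^2/\sqrt n$. Lemma \ref{l:var} gives $\|T_n(\tilde\psi)\|=O_p(\sqrt{J/A_n})=O_p(\xi_J/\sqrt{A_n})$. With probability tending to one, $G$ is invertible and $\hat m-\tilde m=\tilde\psi'G^{-1}\{T_n(\tilde\psi)-\rho\}$. Now $\|G^{-1}-I_J\|=O_p(\delta_n)$ and $\delta_n\xi_J\to0$. Also $\lambda_J^2\xi_J=\lambda_J^4\zeta_J^2/\xi_J\lesssim\zeta_J^2$. Hence, without any use of mixing,
\begin{equation}\label{e:lin}
\hat m-\tilde m=\tilde\psi'\{T_n(\tilde\psi)+\tau_n\},\qquad\|\tau_n\|=o_p(A_n^{-1/2})+O_p(\varsigma\zeta_J^2/\xi_J).
\end{equation}
The term $\tilde\psi'\tau_n$ is of the required order. Take a grid in $R_0$ of mesh $J^{-\omega}$, which has polynomially many points. Moving $z$ to the nearest grid point changes $\tilde\psi(z)'T_n(\tilde\psi)$ by $O(\|T_n(\tilde\psi)\|)=O_p(\xi_J/\sqrt{A_n})$. On the grid, apply Proposition \ref{prp:max} to the functions $\tilde\psi(z)'\tilde\psi/\xi_J$. \qed

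\subsection{Proof of Theorem \ref{thm:clt}}
When $G$ is invertible, $\|\tilde m-m_0\|_\infty\le(1+\|P_{J,n}\|_\infty)\inf_{m\in\Psi_J}\|m_0-m\|_\infty$. So \eqref{e:under} and \eqref{e:lin} give $D_n=(\sqrt{A_n}T_n(w_\ell))_{\ell\le L}+o_p(1)$. The matrices $M_n$ are bounded, by nondegeneracy of $\Sigma_n$. It is therefore enough to show that
\begin{equation}\label{e:cf}
\E\exp\{\mathrm i\sqrt{A_n}T_n(w)\}-\exp\{-V_n(w)/2\}\to0
\end{equation}
for every sequence of functions $w$ with $\|w\|_g\lesssim1$ and $\|w\|_\infty\lesssim\xi_J$. We use Bernstein's blocks, as do \cite{La03} and KM, after Poissonizing.

(Step 1) \emph{Reductions.} Given $N$, the difference $T_n^\circ(w)-T_n(w)$ has $|N-n|$ terms. By Lemma \ref{l:var},
\[
A_n\E\{T_n^\circ(w)-T_n(w)\}^2\lesssim A_nn^{-2}(\sqrt n+n/A_n)\to0,
\]
so we may replace $T_n$ by $T_n^\circ$.

Along the $j$th side of $R_n$, place as many intervals of length $A_{n1,j}$, separated by gaps $A_{n2,j}$, as will fit. Their products form at most $B_n$ blocks $\Gamma$. The uncovered fraction of $R_n$ is at most $\sum_j(A_{n2,j}/A_{n1,j}+A_{n1,j}/A_{n,j})$. Thus $\|w-\sum_\Gamma w_\Gamma\|_g\to0$ by Assumption \ref{a:alpha}(iii). By Lemma \ref{l:var}, $V_n^{1/2}$ is a seminorm dominated by $\|\cdot\|_g$, and we may assume that $w=\sum_\Gamma w_\Gamma$.

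Put $X_\Gamma=\sqrt{A_n}T_n^\circ(w_\Gamma)$. In \eqref{e:V}, pairs of distinct blocks contribute only when $\|x\|_\infty\ge\underline A_{n2}$. Hence
\begin{equation}\label{e:varsum}
\Big|V_n(w)-\sum_\Gamma\E X_\Gamma^2\Big|\lesssim\int_{\|x\|_\infty\ge\underline A_{n2}}|\sigma_e(x)|\,dx\to0 .
\end{equation}

(Step 2) \emph{Factorization.} Let $\mathcal P=\{(S_i,\varepsilon_i):i\le N\}$, and apply Lemma \ref{l:aux}(d) conditionally on $\mathcal P$. The variable $\E[\exp(\mathrm iX_\Gamma)\mid\mathcal P]$ depends only on the points in $\Gamma$, so these variables are independent by Lemma \ref{l:aux}(b). Taking expectations gives
\begin{equation}\label{e:fact}
\Big|\E\prod_\Gamma\exp(\mathrm iX_\Gamma)-\prod_\Gamma\E\exp(\mathrm iX_\Gamma)\Big|\le16B_n\alpha(\underline A_{n2};A_n)\to0 .
\end{equation}

(Step 3) \emph{Fourth moments.} Put $U=\sqrt{A_n}\,n^{-1}w_\Gamma(Z_1)v_1$. Given $e$, the sum $X_\Gamma$ is compound Poisson with cumulants $c_k=n\E[U^k\mid e]$. Therefore $\E X_\Gamma^4\le8\E(c_1^4+c_4+3c_2^2)$. Let $p=\Prob(S_1\in\Gamma)\lesssim1/B_n$. We have $\E U^4\lesssim\xi_J^4p/n^2$, and $c_2^2\le n^2p\E[U^4\mid e]$ by the Cauchy--Schwarz inequality. Thus $\E(c_4+3c_2^2)\lesssim\xi_J^4B_n^{-2}$.

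It remains to treat $c_1=A_n^{-1/2}\int_\Gamma f_w(x/A_n)e(x)\,dx$. Let $\vartheta(s)=1$ for $s\le2$ and $\vartheta(s)=\min\{1,\alpha_1(s-1)\}^{1-4/q}$ for $s>2$. For four points, put $s_*=\max_i\min_{j\ne i}\|x_i-x_j\|_\infty$. Enclose the points in small cubes and separate the most isolated one from the other three. Lemma \ref{l:aux}(c) with exponents $q$ and $q/3$, together with H\"older's inequality, gives
\[
|\E[e(x_1)e(x_2)e(x_3)e(x_4)]|\lesssim\vartheta(s_*).
\]
Every point has a neighbor within $s_*$, so at least two distinct pairs are within $s_*$. As $\vartheta$ is nonincreasing,
\[
\vartheta(s_*)\le\sum_{\{i,j\}\ne\{k,l\}}\vartheta\big(\max\{\|x_i-x_j\|_\infty,\|x_k-x_l\|_\infty\}\big),
\]
where the sum is over two-element subsets of $\{1,2,3,4\}$. Integrate each term over $\Gamma^4$, using the two differences and two of the points as coordinates. This gives
\[
\E c_1^4\lesssim\frac{\xi_J^4(A_n^{(1)})^2}{A_n^2}\int_0^{\overline A_{n1}}s^{2d-1}\vartheta(s)\,ds\lesssim\frac{\xi_J^4}{B_n^2}\Big(1+\sum_{1\le k\le\overline A_{n1}}k^{2d-1}\alpha_1(k)^{1-4/q}\Big).
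\]
By Assumption \ref{a:alpha}(ii), $\sum_\Gamma\E X_\Gamma^4\to0$.

(Step 4) The $X_\Gamma$ are centered, so Taylor's formula gives
\[
\Big|\prod_\Gamma\E\exp(\mathrm iX_\Gamma)-\exp\Big(-\frac12\sum_\Gamma\E X_\Gamma^2\Big)\Big|\le\sum_\Gamma\E|X_\Gamma|^3\le\Big(\sum_\Gamma\E X_\Gamma^2\sum_\Gamma\E X_\Gamma^4\Big)^{1/2}\to0 .
\]
With \eqref{e:varsum} and \eqref{e:fact}, this proves \eqref{e:cf}. \qed

\section{Auxiliary lemmas}\label{A:aux}
We quote four textbook facts. Theorem \ref{thm:rate} uses only (a) and (b). See \citet[Section 1.1]{Do94} for (a), \citet[Chapter 2]{Ki93} for (b), and \citet[Propositions 2.5 and 2.6]{FY03} for (c) and (d).

\begin{lemma}\label{l:aux}\leavevmode
\begin{itemize}
\item[(a)] The $\beta$-coefficient of two random vectors equals $\sup_F|\mu(F)-\mu'(F)|$, where $\mu$ is their joint law and $\mu'$ is the product of their laws.
\item[(b)] An i.i.d.\ sample of independent Poisson size is a Poisson process. In particular, its restrictions to disjoint sets are independent.
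\item[(c)] (Davydov) If $X$ and $Y$ have $\alpha$-coefficient $\alpha$ and $1/p_1+1/p_2<1$, then $|\operatorname{Cov}(X,Y)|\le8\alpha^{1-1/p_1-1/p_2}\|X\|_{L^{p_1}}\|Y\|_{L^{p_2}}$.
\item[(d)] (Volkonskii--Rozanov) Let $U_1,\dots,U_k$ be complex random variables of modulus at most one. If each $U_l$ has $\alpha$-coefficient at most $\alpha$ with $(U_1,\dots,U_{l-1})$, then $|\E\prod_lU_l-\prod_l\E U_l|\le16(k-1)\alpha$.
\end{itemize}
\end{lemma}

\end{document}
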